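# Time-Varying Delays in Formations of Active Agents: Sharp Stability Margins for Symmetric Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formation of $N$ identical inertial agents with delayed proportional-derivative control is stable for every constant delay if its instantaneous part is stable and a peak gain $\kappa$, read off from the asymptotic continuous spectrum, is below 1. Keeping the instantaneous part stable, we determine how far this level must be lowered when each agent has its own bounded, arbitrarily time-varying delay.

For symmetric coupling, $\kappa<1/(3N)$ suffices. This level is optimal whenever a Hadamard matrix of order $N$ exists, and asymptotically optimal as $N\to\infty$. If all agents share one time-varying delay, the optimal level is $1/3$. For symmetric coupling with nonnegative instantaneous coupling gains and individual delays, the optimal level has order $N^{-1/2}$. The proof rests on a multiscale inequality for weighted graph Laplacians, and the order is attained on the unweighted ring. On Paley graphs it is attained by long, piecewise constant delays that switch arbitrarily rarely. For non-symmetric coupling with gains of arbitrary sign, no positive level suffices, even for three agents.

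## 1. Introduction

Agents that hold a formation act on information that is already out of date. Its age is rarely known in advance, so stability conditions that do not involve the delay are particularly useful. A linear delay differential equation is called *absolutely stable* if it is stable for all constant delays. This property can be decided from the instantaneous part and the asymptotic continuous spectrum (ACS) [15].

Wang, Amann, Cao, Kurths and Yanchuk [14] apply this approach to inertial agents that follow a virtual leader under delayed proportional-derivative (PD) control. For symmetric coupling, their criterion [14, Theorem 4.1 and Corollary 5.1] requires a stable instantaneous part and $\kappa<1$, where $\ln\kappa$ is the maximum of the ACS curves. The level 1 does not depend on the size or topology of the network. They name time-varying delays as a direction for further work.

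Variation of a delay can change stability [11]. Input-output methods give sufficient conditions in this setting [2, 7, 8], and for positive systems bounded variation causes no loss [4]. Robustness against arbitrarily varying perturbations is typically decided by the spectral radius of a nonnegative matrix. This goes back to Chazan and Miranker [5] for asynchronous iterations and to Khammash and Pearson [9] for structured uncertainty. Our Lemma 3.3 adapts their idea and serves only as a tool.

The quantitative results closest to ours compare peak-to-peak and frequency-domain gains of a general linear system. The ratio is at most linear in the state dimension, and this order is sharp [3, 6]. These results lead to a sufficient level of order $1/N$. They do not decide whether identical agents, coupled through a graph Laplacian and sharing eight gains, suffer any loss that grows with $N$.

We show that they do, and determine the loss. The table gives the largest level such that $\kappa$ below it, together with a stable instantaneous part, guarantees stability for all bounded delays of the stated type.

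| Coupling | Delays | Optimal level | Result |
|---|---|---|---|
| symmetric | common, constant | $1$ | [14] |
| symmetric | common, time-varying | $1/3$ | Theorem 4.2 |
| symmetric | individual, time-varying | $(1+o(1))/(3N)$; exactly $1/(3N)$ at Hadamard orders | Theorem 5.1 |
| symmetric, instantaneous gains $k,h\ge0$ | individual, time-varying | of order $N^{-1/2}$ | Theorems 5.4, 5.5 |
| non-symmetric, $N=3$ | individual, time-varying | $0$ | Proposition 5.6 |

The stability bound in the fourth row is the main technical result. A weighted network can have $N$ well-separated time scales, and mode-by-mode estimates lose a constant on each. We prove that a typical vertex takes part in only boundedly many of these scales, in the sense of Lemma 5.3. This estimate is similar in spirit to the localization of electrical flows [13], but concerns a different quantity.

Section 2 introduces the model, and Section 3 collects the tools. Section 4 treats uncoupled agents and common delays. Section 5 contains the results for coupled agents, and Section 6 discusses their scope.

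## 2. The linear model with individual delays

Let $a_{ij}\ge0$ be the coupling weights. The Laplacian $L$ has entries $L_{ij}=-a_{ij}$ for $i\ne j$ and zero row sums. From the eight real gains of [14] we form

$$
K=k_0I+kL,\quad H=h_0I+hL,\quad K^\tau=k_0^\tau I+k^\tau L,\quad H^\tau=h_0^\tau I+h^\tau L .
$$

We take the controller of [14, Section 2] and replace the delay in the control input of agent $i$ by a bounded Borel function $\tau_i(t)\ge0$. The three spatial directions decouple. In each of them, the position error $e(t)\in\mathbb R^N$ obeys

$$
\ddot e+H\dot e+Ke=-v,\qquad v_i(t)=y_i(t-\tau_i(t)),\qquad y=H^\tau\dot e+K^\tau e. \tag{2.1}
$$

For $\tau_i\equiv\tau$ this is the error system of [14]. With $x=(e,\dot e)$ it becomes $\dot x=Ax-Bv$, $y=Cx$, where

$$
A=\begin{bmatrix}0&I\\-K&-H\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad C=\begin{bmatrix}K^\tau&H^\tau\end{bmatrix}.
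$$

Initial functions are continuous, and solutions are locally absolutely continuous for $t\geq 0$.

**Definition 2.1.** A *formation* is a choice of $L$ and of the gains for which all eigenvalues of $A$ have negative real part. It is *symmetric* if $L=L^T$. It is *robustly stable* if (2.1) is exponentially stable for every choice of bounded delays $\tau_1,\dots,\tau_N$. Given delays *destabilize* it if some solution satisfies $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|>0$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ acts entrywise, and $\rho$ is the spectral radius. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\chi_i$ for the $i$th coordinate vector.

## 3. Preliminaries

### 3.1. Coupling modes and the peak gain

The impulse response $g(t)=Ce^{At}B$ has Laplace transform

$$
G(\mu)=(\mu H^\tau+K^\tau)(\mu^2I+\mu H+K)^{-1}.
$$

For an eigenvalue $\lambda$ of $L$, put $H_\lambda=h_0+h\lambda$, and define $K_\lambda,H^\tau_\lambda,K^\tau_\lambda$ in the same way. All Laplacians to which we apply this notation have real spectrum, so stability of $A$ means that $H_\lambda,K_\lambda>0$ for every eigenvalue. Set

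$$
G_\lambda(\mu)=\frac{H^\tau_\lambda\mu+K^\tau_\lambda}{\mu^2+H_\lambda\mu+K_\lambda},\qquad
\kappa=\max_\lambda\,\sup_{\omega\in\mathbb R}|G_\lambda(\mathrm i\omega)| ,
$$

and let $g_\lambda$ be the impulse response of $G_\lambda$.

The ACS curve of mode $\lambda$ is $\gamma(\omega)=\ln|G_\lambda(\mathrm i\omega)|$. Thus the absolute stability criterion of [14] for symmetric formations reads $\kappa<1$. Since $\kappa$ is homogeneous in the four delayed gains, $\kappa<1/M$ means that this criterion still holds after those gains are multiplied by $M$.

**Definition 3.1.** The *critical level* $\kappa_N$ is the infimum of $\kappa$ over all symmetric formations of $N$ agents that are not robustly stable. The level $\kappa_N^+$ is the same infimum restricted to $k,h\ge0$.

**Remark 3.2.** Unequal delays alone cause no loss. Suppose the delays are bounded and $C^1$, with $\dot\tau_i\le d$ for some $d\in[0,1)$. The map $y\mapsto v$ then has $L^2$ gain at most $(1-d)^{-1/2}$. For symmetric $L$, convolution with $g$ has $L^2$ gain $\kappa$. By the classical small-gain argument [7], all solutions tend to zero if $\kappa<\sqrt{1-d}$. In particular, $\kappa<1$ suffices for individual constant delays.

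### 3.2. A stability test for time-varying delays

Define the nonnegative matrix

$$
\Gamma_{ij}=\int_0^\infty|g_{ij}(t)|\,dt .
$$

**Lemma 3.3.** *The following hold for every formation, symmetric or not.*

*(i) If $\rho(\Gamma)<1$, the formation is robustly stable.*

*(ii) If $\rho(\Gamma)>1$, it is destabilized by $C^\infty$ delays with a common period.*

*(iii) If $\rho(|G(\mathrm i\omega)|)>1$ for some $\omega>0$, then for every $D_0>0$ it is destabilized by periodic, piecewise constant delays whose switching times are at least $D_0$ apart.*

*Proof.* Variation of constants gives

$$
y(t)=Ce^{At}x(0)-\int_0^tg(t-s)v(s)\,ds. \tag{3.1}
$$

Let $\rho(\Gamma)<\theta<1$ and $\tau_i\le\bar\tau$. Choose $\alpha>0$ below the decay rate of $e^{At}$, and so small that the matrix $\Gamma^\alpha=e^{\alpha\bar\tau}\int_0^\infty e^{\alpha t}|g(t)|\,dt$ has spectral radius below $\theta$. The vector $u=(\theta I-\Gamma^\alpha)^{-1}\mathbf 1$ is positive and satisfies $\Gamma^\alpha u\le\theta u$. Put

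$$
M(T)=\max_i\max_{-\bar\tau\le t\le T}e^{\alpha t}|y_i(t)|/u_i .
$$

By (3.1), $M(T)\le c+\theta M(T)$, where $c$ is a fixed multiple of the supremum norm of the initial function. Hence $y$ and $v$ are $O(ce^{-\alpha t})$, and so is $x$. This proves (i).

For (ii), take $0\ne u\ge0$ with $\Gamma u=\rho(\Gamma)u$, and fix $1<\beta<\rho(\Gamma)$. Divide $[0,T)$, where $T=2NT_0$, into $2N$ intervals of length $T_0$. Label them by the pairs $(i,\sigma)$ with $1\le i\le N$ and $\sigma=\pm1$, and let $t_{i\sigma}$ be their right endpoints. On the interval $(i,\sigma)$, prescribe

$$
v_j(t)=-\sigma u_j\operatorname{sgn}g_{ij}(t_{i\sigma}-t),\qquad j=1,\dots,N .
$$

These are step functions, because $g$ is analytic. Extend $v$ to $\mathbb R$ by $v(t+T)=\beta v(t)$, and set

$$
x(t)=-\int_0^\infty e^{As}Bv(t-s)\,ds,\qquad y=Cx .
$$

Then $\dot x=Ax-Bv$ and $x(t+T)=\beta x(t)$. Since $|v_j|\le u_j$ on $(-\infty,T)$, for large $T_0$ we have

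$$
\sigma y_i(t_{i\sigma})\ge\rho(\Gamma)u_i-2\sum_ju_j\int_{T_0}^\infty|g_{ij}|\,dt\ge\beta u_i .
$$

This includes the case $u_i=0$, where the sum is at most $(\Gamma u)_i=0$.

By the intermediate value theorem, $y_i$ takes every value of $[-u_i,u_i]$ on $[-T,0]$. We can therefore choose a step function $s_i:[0,T)\to[-T,0]$ with $y_i(s_i(t))=v_i(t)$. Extend $\tau_i(t)=t-s_i(t)\in[0,2T]$ with period $T$. Then $x$ solves (2.1). The time-$2T$ solution operator $U$ on $C([-2T,0];\mathbb C^{2N})$ thus has the eigenvalue $\beta^2>1$.

To smooth the delays, we use the following theorem [1, Chapter 4]. If bounded operators $U_n$ converge strongly to $U$, and the union of their images of the unit ball is relatively compact, then every nonzero eigenvalue of $U$ is a limit of eigenvalues of $U_n$.

Mollifying the $\tau_i$ gives smooth $T$-periodic delays in $[0,2T]$ that converge to $\tau_i$ almost everywhere. Their time-$2T$ operators $U_n$ converge strongly to $U$, by dominated convergence and Gronwall's inequality. The images of the unit ball are uniformly bounded and uniformly Lipschitz. Hence $U_n$ has an eigenvalue of modulus greater than 1 for large $n$. The real or imaginary part of the corresponding solution grows exponentially, which proves (ii).

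Statement (iii) is proved in Appendix A. ∎

## 4. The case of uncoupled agents

We first estimate a single mode. The time-doubling step below is the device behind the Hankel singular value bound of [6]. For a second-order mode it gives the exact constant.

**Lemma 4.1.** *Let $H,K>0$ and $b,c\in\mathbb R$ be scalars. Let $g$ be the impulse response of $G(\mu)=(b\mu+c)/(\mu^2+H\mu+K)$, and suppose that $\sup_\omega|G(\mathrm i\omega)|\le\kappa$. Then*

*(i) $\displaystyle\int_0^\infty|g|\,dt\le|G(0)|+2|G(\mathrm i\sqrt K)|\le3\kappa$;*

*(ii) $\displaystyle|g(t)|\le\kappa\Big(\frac32He^{-Ht/18}+\frac92\,\frac KH\,e^{-Kt/H}\Big)$ for $t\ge0$.*

*Proof.* Both statements are invariant under rescaling of time, so let $K=1$. Then

$$
|c|=|G(0)|\le\kappa,\qquad \sqrt{b^2+c^2}=H|G(\mathrm i)|\le H\kappa. \tag{4.1}
$$

We have $g=b\dot w+cw$, where $\ddot w+H\dot w+w=0$, $w(0)=0$ and $\dot w(0)=1$. Multiplying this equation by $\dot w$ and by $w$ and integrating gives

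$$
\int_0^\infty\dot w^2\,dt=\int_0^\infty w^2\,dt=\frac1{2H}.
$$

Uniqueness of solutions gives $w(t+s)=w(s)(\dot w(t)+Hw(t))+\dot w(s)w(t)$. Using this identity and its $t$-derivative at $s=t$, we obtain

$$
g(2t)=b(\dot w^2-w^2)+2cw\dot w+cHw^2 .
$$

Therefore $|g(2t)|\le\sqrt{b^2+c^2}\,(w^2+\dot w^2)+|c|Hw^2$. Integration and (4.1) prove (i).

For (ii), first let $H\le3$. The function $V=w^2+\dot w^2+\frac H3w\dot w$ lies between $\frac12(w^2+\dot w^2)$ and $\frac32(w^2+\dot w^2)$, and

$$
\dot V=-\tfrac H3(5\dot w^2+Hw\dot w+w^2)\le-\tfrac H6(w^2+\dot w^2)\le-\tfrac H9V .
$$

Since $V(0)=1$, we get $|g(t)|\le\sqrt2\,\kappa He^{-Ht/18}$ from (4.1).

Now let $H>3$. The poles $-p<-q$ satisfy

$$
H/2\le p\le H,\qquad 1/H\le q\le2/H,\qquad p-q\ge2H/3 .
$$

Inserting $w=(e^{-qt}-e^{-pt})/(p-q)$ and using (4.1) gives $|g(t)|\le\kappa\big(\frac32He^{-Ht/2}+\frac9{2H}e^{-t/H}\big)$. This proves (ii). ∎

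**Theorem 4.2.** *(i) If $L=0$ and $\kappa<1/3$, the formation is robustly stable. If $L$ is symmetric and $\kappa<1/3$, it is exponentially stable for every bounded common delay $\tau_1=\dots=\tau_N$.*

*(ii) Neither statement holds with a larger constant in place of $1/3$.*

*Proof.* In both cases of (i), the system splits into single-agent equations. In the second case this follows by diagonalizing $L$. Lemmas 3.3(i) and 4.1(i) then apply to each equation.

For (ii), it suffices to destabilize one uncoupled agent. We use widely separated poles, as in the extremal examples of [3]. For $a,\eta,\varepsilon>0$ with $\varepsilon/\eta^2\le\delta^2<1/4$, consider

$$
G(\mu)=a\,\frac{\eta\mu-\varepsilon}{\mu^2+\eta\mu+\varepsilon}. \tag{4.2}
$$

Then $|G(0)|=a$ and

$$
|G(\mathrm i\omega)|^2=\frac{a^2(\varepsilon^2+\eta^2\omega^2)}{\varepsilon^2+(\eta^2-2\varepsilon)\omega^2+\omega^4}\le\frac{a^2}{1-2\delta^2}. \tag{4.3}
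$$

The poles $-p,-q$ satisfy $p\sim\eta$ and $q\sim\varepsilon/\eta$ as $\delta\to0$, and

$$
g(t)=a\,\frac{p+2q}{p-q}\,pe^{-pt}-a\,\frac{2p+q}{p-q}\,qe^{-qt}. \tag{4.4}
$$

We need an elementary fact. Suppose that all pairwise ratios of the rates $r_1,\dots,r_n>0$ tend to $0$ or $\infty$, and that $c_m\to c_m^0$. Then

$$
\int_0^\infty\Big|\sum_mc_mr_me^{-r_mt}\Big|\,dt\longrightarrow\sum_m|c_m^0| . \tag{4.5}
$$

Indeed, the density $r_me^{-r_mt}$ has mass at least $1-M^{-1}-e^{-M}$ on $[1/(Mr_m),M/r_m]$, and for each fixed $M$ these intervals are eventually disjoint.

By (4.3)–(4.5), $\kappa\to a$ and $\int|g|\,dt\to3a$ as $\delta\to0$. For any $a>1/3$ and small $\delta$, Lemma 3.3(ii) provides a destabilizing delay. ∎

## 5. Stability of coupled agents

### 5.1. Symmetric coupling with arbitrary gains

Individual delays mix the coupling modes. The next theorem shows that the losses of all $N$ modes can add up in full.

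**Theorem 5.1.** *(i) Every symmetric formation with $\kappa<1/(3N)$ is robustly stable.*

*(ii) For every $N$, we have $1/(3N)\le\kappa_N\le2/(3N)$.*

*(iii) If a Hadamard matrix of order $N$ exists, for instance if $N$ is a power of 2, then $\kappa_N=1/(3N)$.*

*(iv) $3N\kappa_N\to1$ as $N\to\infty$.*

*The upper bounds on $\kappa_N$ are obtained with smooth periodic delays.*

*Proof.* Let $\varphi_1,\dots,\varphi_N$ be an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_\ell$. Then $g=\sum_\ell g_{\lambda_\ell}\varphi_\ell\varphi_\ell^T$. Lemma 4.1(i) gives the entrywise bound

$$
\Gamma\le3\kappa\,\Phi,\qquad \Phi=\sum_\ell|\varphi_\ell||\varphi_\ell|^T .
$$

The matrix $\Phi$ is positive semidefinite with trace $N$. Hence $\rho(\Gamma)\le3N\kappa$, which proves (i) and the lower bounds on $\kappa_N$.

Conversely, take any orthonormal basis with $\varphi_1=\mathbf 1/\sqrt N$ whose entries have modulus at most $\sqrt{c/N}$. The columns of a normalized Hadamard matrix give $c=1$. For every $N$, the discrete cosine basis gives $c=2$. Each basis vector has $\ell^1$ norm at least $\sqrt{N/c}$, so

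$$
\rho(\Phi)\ge\mathbf 1^T\Phi\mathbf 1/N\ge N/c .
$$

Define

$$
S=\sum_{\ell=1}^N\delta^{\ell-1}\varphi_\ell\varphi_\ell^T,\qquad L=I-S. \tag{5.1}
$$

We have $S\mathbf 1=\mathbf 1$, and $S\to J/N$ as $\delta\to0$. For small $\delta>0$, the matrix $L$ is therefore the Laplacian of a complete graph with positive symmetric weights.

Put $\varepsilon=\delta^{2N}$ and choose

$$
(k_0,h_0,k_0^\tau,h_0^\tau)=(\varepsilon,\,1,\,-a\varepsilon,\,a),\qquad (k,h,k^\tau,h^\tau)=(0,\,-1,\,0,\,-a).
$$

Then $K=\varepsilon I$ and $H=S$ are positive definite. Mode $\ell$ has the transfer function (4.2) with $\eta=\delta^{\ell-1}$, so $\kappa\to a$ by (4.3). Its decay rates satisfy

$$
p_\ell\sim\delta^{\ell-1},\qquad q_\ell\sim\delta^{2N+1-\ell}.
$$

The $2N$ exponents are distinct. Applying (4.4) and (4.5) to each entry of $g$ gives $\Gamma\to3a\Phi$. If $a>c/(3N)$, then $\rho(\Gamma)>1$ for small $\delta$. Lemma 3.3(ii) now proves (ii) and (iii).

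Finally, adding an agent that communicates only with the leader repeats the eigenvalue $0$ and leaves $\kappa$ unchanged. Hence $\kappa_N$ is nonincreasing. Hadamard matrices of order $n+1$ exist for all primes $n\equiv3\pmod4$ [12]. By the prime number theorem in arithmetic progressions, the largest such order not exceeding $N$ is $(1-o(1))N$. This proves (iv). ∎

**Remark 5.2.** This example has $k=0$ and $h<0$. A loss of order $N$ also occurs with $h=0$ and $k<0$. Use (5.1) with $H=I$, $K=\delta S$, $H^\tau=0$ and $K^\tau=aK$. The modes are $a\delta^\ell/(\mu^2+\mu+\delta^\ell)$, so $\kappa=a$ for small $\delta$. Their impulse responses equal $aq_\ell e^{-q_\ell t}+o(1)$ in $L^1$, with $q_\ell\sim\delta^\ell$. By (4.5), $\Gamma\to a\Phi$. Thus neither sign condition in Theorem 5.4 below can be dropped.

### 5.2. Symmetric coupling with nonnegative instantaneous gains

Now let $k,h\ge0$, so that the instantaneous couplings act as springs and dampers. The delayed gains remain arbitrary. Modes with comparable eigenvalues then have comparable decay rates, and we must control how many eigenvalue scales meet at a vertex.

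For $m\in\mathbb Z$, let $\Pi_m$ be the spectral projector of $L$ for $[2^m,2^{m+1})$. Set

$$
\nu_i=\sum_{m\in\mathbb Z}\|\Pi_m\chi_i\| .
$$

If $L$ is replaced by a general positive definite matrix, all $\nu_i$ can equal $\sqrt N$. The matrix $S$ in (5.1), built on a Hadamard basis, is an example. The sign pattern of a Laplacian rules this out.

**Lemma 5.3.** *For every symmetric Laplacian with nonnegative weights,*

$$
\Big(\frac1N\sum_{i=1}^N\nu_i^2\Big)^{1/2}\le\frac{80}{\ln2}<116 .
$$

*Proof.* For $s>0$, let $R=R(s)=s(sI+L)^{-1}$ and $r_j=R_{jj}\in(0,1]$. A prime denotes $d/ds$. The matrix $sI+L$ and its principal submatrices are strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Their inverses are therefore entrywise nonnegative. Moreover, $R'=L(sI+L)^{-2}$ is positive semidefinite, so $r_j'\ge0$.

*Step 1: from projectors to resolvents.* On the eigenspace of $\lambda>0$, the matrix $sRR'$ acts as $z^2/(1+z)^3$, where $z=s/\lambda$. This function is at least $1/8$ on $[1,4]$. Hence

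$$
\|\Pi_m\chi_i\|\le8s\|RR'\chi_i\|\qquad\text{for }2^{m+1}\le s\le2^{m+2}.
$$

Divide by $s$, integrate over this interval, and sum over $m$. Then expand $RR'\chi_i=\sum_jR'_{ij}R\chi_j$ and use $\|R\chi_j\|^2=(R^2)_{jj}\le r_j$. The result is

$$
\nu_i\le\frac8{\ln2}\sum_j\int_0^\infty|R'_{ij}|\sqrt{r_j}\,ds. \tag{5.2}
$$

*Step 2: a monotone factorization.* Fix $j$ and write $R_{ij}=r_jf_i$, so that $f_i\ge0$ and $f_j=1$. Let $\tilde f=(f_i)_{i\ne j}$, and let $\tilde L$ be $L$ with row and column $j$ deleted. The rows $i\ne j$ of $(sI+L)R\chi_j=s\chi_j$ read

$$
(sI+\tilde L)\tilde f=(a_{ij})_{i\ne j}.
$$

Differentiation gives $\tilde f'=-(sI+\tilde L)^{-1}\tilde f\le0$. Thus, in $R'_{ij}=r_j'f_i+r_jf_i'$, the first term is nonnegative and the second is nonpositive. Consequently,

$$
|R'_{ij}|\le r_j'f_i-r_jf_i'=2\,\frac{r_j'}{r_j}R_{ij}-R'_{ij}. \tag{5.3}
$$

*Step 3: integration over all scales.* Let $u\ge0$ be a unit vector. Put $F_j(s)=(R(s)u)_j\ge0$ and $F_j^*=\sup_sF_j(s)$. For $0<s_0<s_1$, inequality (5.3) and integration by parts give

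$$
\begin{aligned}
\int_{s_0}^{s_1}\sum_iu_i|R'_{ij}|\sqrt{r_j}\,ds
&\le\int_{s_0}^{s_1}\Big(\frac{2r_j'F_j}{\sqrt{r_j}}-\sqrt{r_j}\,F_j'\Big)ds\\
&=\frac52\int_{s_0}^{s_1}\frac{r_j'F_j}{\sqrt{r_j}}\,ds-\Big[\sqrt{r_j}\,F_j\Big]_{s_0}^{s_1}\\
&\le5F_j^*\Big(\sqrt{r_j(s_1)}-\sqrt{r_j(s_0)}\Big)+F_j^*\sqrt{r_j(s_0)}\\
&\le5F_j^* .
\end{aligned}
$$

Together with (5.2), this yields

$$
\sum_iu_i\nu_i\le\frac{40}{\ln2}\sum_jF_j^*\le\frac{40}{\ln2}\sqrt N\,\|F^*\|. \tag{5.4}
$$

*Step 4: a maximal inequality.* We use the dominated ergodic theorem [10, Section 1.6] in the following form. If $P$ is doubly stochastic, $M_n=n^{-1}\sum_{m=0}^{n-1}P^m$ and $u\ge0$, then $\|\sup_nM_nu\|\le2\|u\|$, where the supremum is entrywise.

Take $d>\max_iL_{ii}$, $P=I-L/d$ and $\theta=d/(s+d)$. Then $P$ is doubly stochastic and

$$
R(s)=(1-\theta)\sum_{m\ge0}\theta^mP^m=(1-\theta)^2\sum_{n\ge1}n\theta^{n-1}M_n .
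$$

This is a convex combination of the $M_n$, so $\|F^*\|\le2$. Maximizing (5.4) over $u$ proves the lemma. ∎

**Theorem 5.4.** *Every symmetric formation with $k,h\ge0$ satisfies $\rho(\Gamma)\le7311\,\kappa\sqrt N$. In particular, it is robustly stable if $\kappa\le10^{-4}N^{-1/2}$.*

*Proof.* Since $0$ is an eigenvalue of $L$, we have $h_0,k_0>0$. If $\lambda\le\lambda'$ both lie in $[2^m,2^{m+1})$, the ratios $H_{\lambda'}/H_\lambda$ and $K_{\lambda'}/K_\lambda$ lie in $[1,2]$. Hence there are $p_m,q_m>0$ such that, throughout this interval,

$$
p_m\le H_\lambda\le2p_m,\qquad q_m\le K_\lambda/H_\lambda\le2q_m .
$$

By Lemma 4.1(ii), every mode in the interval satisfies $|g_\lambda|\le\kappa\Psi_m$, where

$$
\Psi_m(t)=3p_me^{-p_mt/18}+9q_me^{-q_mt},\qquad\int_0^\infty\Psi_m\,dt=63 .
$$

Let $u\ge0$ be a unit vector with $\Gamma u=\rho(\Gamma)u$. Since $g(t)$ is symmetric, the Cauchy–Schwarz inequality and the spectral decomposition give

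$$
\sum_j|g_{ij}(t)|u_j\le\|g(t)\chi_i\|\le|g_0(t)|+\kappa\sum_m\Psi_m(t)\|\Pi_m\chi_i\| .
$$

Here $g_0$ accounts for the kernel of $L$. Integrating and applying Lemma 4.1(i) to $g_0$, we find $(\Gamma u)_i\le\kappa(3+63\nu_i)$. By Lemma 5.3,

$$
\rho(\Gamma)=\|\Gamma u\|\le(3+63\cdot116)\,\kappa\sqrt N=7311\,\kappa\sqrt N .
$$

Lemma 3.3(i) completes the proof. ∎

### 5.3. Examples with unit weights

The order $N^{-1/2}$ is attained by lightly damped agents joined by identical springs. Only the velocity feedback relative to the leader is delayed:

$$
\ddot e_i+2\varepsilon\dot e_i+(k_*+\varepsilon^2)e_i+(Le)_i+2\varepsilon a\,\dot e_i(t-\tau_i(t))=0. \tag{5.5}
$$

Here $a,k_*,\varepsilon>0$, and the coupling gains are $k=1$ and $h=0$. With $\omega_\lambda=\sqrt{k_*+\lambda}$, the modes are

$$
G_\lambda(\mu)=\frac{2\varepsilon a\mu}{(\mu+\varepsilon)^2+\omega_\lambda^2},\qquad
g_\lambda(t)=2\varepsilon ae^{-\varepsilon t}\Big(\cos\omega_\lambda t-\frac\varepsilon{\omega_\lambda}\sin\omega_\lambda t\Big). \tag{5.6}
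$$

Thus $\kappa=a$ on every undirected graph. By Remark 3.2, system (5.5) with $a<1$ is stable for all constant delays $\tau_1,\dots,\tau_N$.

**Theorem 5.5.** *(i) Let $L$ be the Laplacian of the unweighted ring with $N\ge3$ vertices, and let $a>\sqrt{3/N}$. For all but countably many $k_*>0$, system (5.5) is destabilized by smooth periodic delays whenever $\varepsilon$ is sufficiently small. Consequently,*

$$
\frac{10^{-4}}{\sqrt N}\le\kappa_N^+\le\frac{\sqrt3}{\sqrt N}\qquad(N\ge3).
$$

*(ii) Let $N\equiv1\pmod4$ be prime, let $L$ be the Laplacian of the Paley graph, and let $a\ge2/\sqrt N$ and $k_*>0$. Fix a sufficiently small $\varepsilon$. Then for every $D_0>0$, system (5.5) is destabilized by periodic, piecewise constant delays whose switching times are at least $D_0$ apart.*

*Proof.* Let $E_\lambda$ be the spectral projectors of the distinct eigenvalues of $L$.

Consider a nontrivial integer combination of the functions $k_*\mapsto\sqrt{k_*+\lambda}$. It is analytic for $k_*>-\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue that occurs in it. Its derivative is unbounded near that endpoint, so it does not vanish identically. Hence the $\omega_\lambda$ are rationally independent for all but countably many $k_*>0$.

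Fix such a value. By (5.6),

$$
\Gamma_{ij}=2a\,\varepsilon\int_0^\infty e^{-\varepsilon t}\Big|\sum_\lambda(E_\lambda)_{ij}\cos\omega_\lambda t\Big|\,dt+O(\varepsilon).
$$

Weyl's equidistribution theorem shows that, as $\varepsilon\to0$,

$$
\Gamma_{ij}\to2a\,\mathbb E|X|,\qquad X=\sum_\lambda(E_\lambda)_{ij}\cos\vartheta_\lambda ,
$$

where the $\vartheta_\lambda$ are independent uniform angles. Expanding the fourth power gives $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then yields $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$.

On the ring, each eigenspace is spanned by the Fourier modes $m$ and $-m$ modulo $N$. The entry $(E_\lambda)_{ij}$ equals $N^{-1}\cos(2\pi m(i-j)/N)$ times the multiplicity of $\lambda$. Therefore

$$
\mathbb EX^2=\frac12\sum_\lambda(E_\lambda)_{ij}^2\ge\frac1{2N^2}\sum_{m=0}^{N-1}\cos^2\frac{2\pi m(i-j)}N\ge\frac1{4N}.
$$

Every entry of $\lim\Gamma$ is thus at least $a/\sqrt{3N}$, and $\lim\rho(\Gamma)\ge a\sqrt{N/3}>1$. Lemma 3.3(ii) and Theorem 5.4 prove (i).

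For (ii), let $Q_{ij}$ be the Legendre symbol of $i-j$ modulo $N$. The Paley graph joins $i$ and $j$ when $Q_{ij}=1$. The symmetric matrix $Q$ satisfies $Q\mathbf 1=0$ and $Q^2=NI-J$ [12], and $L=\frac12(NI-J-Q)$. The eigenvalue $\lambda=(N-\sqrt N)/2$ therefore has the projector

$$
E_\lambda=\tfrac12\big(I-J/N+Q/\sqrt N\big).
$$

Each row of $|E_\lambda|$ has sum

$$
\tfrac12\big(\sqrt N+1-N^{-1/2}-N^{-1}\big)>\tfrac12\sqrt N .
$$

By (5.6), $G(\mathrm i\omega_\lambda)\to aE_\lambda$ as $\varepsilon\to0$. Hence $\rho(|G(\mathrm i\omega_\lambda)|)>1$ for small $\varepsilon$, and Lemma 3.3(iii) proves (ii). ∎

### 5.4. Non-symmetrically coupled agents

**Proposition 5.6.** *For every $a>0$ there is a non-symmetric formation of three agents with $\kappa\le a$ that is destabilized by smooth periodic delays. Its Laplacian has distinct real eigenvalues, and its gain $k$ is negative.*

*Proof.* Let $\mathbf p=(1,-1,0)^T$ and $\mathbf q=(1,1,-2)^T$, and set

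$$
Z=\Big(\frac{\mathbf p}{10}+\frac{\varepsilon\mathbf q}6\Big)\mathbf q^T,\qquad S=\frac J3+Z,\qquad L=I-S .
$$

For small $\varepsilon>0$, the matrix $S$ has positive entries and unit row sums, so $L$ is a Laplacian. Since $JZ=ZJ=0$ and $Z^2=\varepsilon Z$, the eigenvalues of $S$ are $1$, $\varepsilon$ and $0$.

Choose the gains so that $H=2I$, $K=S+\varepsilon I$, $H^\tau=0$ and $K^\tau=aS$. The modes are $a\eta/(\mu^2+2\mu+\eta+\varepsilon)$ with $\eta\in\{1,\varepsilon,0\}$. On the imaginary axis, the denominator has modulus at least $\eta+\varepsilon$, so $\kappa\le a$. However,

$$
G(0)=\frac a{1+\varepsilon}\,\frac J3+\frac a{2\varepsilon}Z .
$$

Thus $\rho(\Gamma)\ge\Gamma_{11}\ge|G_{11}(0)|\ge a/(20\varepsilon)$. For small $\varepsilon$, Lemma 3.3(ii) applies. ∎

## 6. Conclusions

For symmetric formations, the absolute stability criterion of [14] extends to a common time-varying delay at the cost of a factor 3 in the delayed gains. No factor independent of $N$ covers individual time-varying delays. The required factor is asymptotic to $3N$ for arbitrary gains, and has order $\sqrt N$ when $k,h\ge0$. In terms of the ACS, a guarantee for all networks requires the curves $\gamma(\omega)$ to lie below $-\ln(3N)+o(1)$ and $-\frac12\ln N+O(1)$, respectively.

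The destabilizing delays constructed here are long and make the agents reuse old data. Our examples therefore do not settle the case of short delays, or of delays for which $t-\tau_i(t)$ is nondecreasing. The constant in Theorem 5.4 has not been optimized, and we have not determined whether $\sqrt N\,\kappa_N^+$ converges.

## Appendix A. Destabilization by rarely switching delays

We prove Lemma 3.3(iii). Let $W=|G(\mathrm i\omega)|$, and take $u\ne0$ with $Wu=\beta u$, where $\beta=\rho(W)>1$. Fix a multiple $D\ge D_0$ of $2\pi/\omega$. Choose $\theta_{ij}\in[0,D)$ such that

$$
-G_{ij}(\mathrm i\omega)e^{\mathrm i\omega\theta_{ij}}=W_{ij}.
$$

For an integer $m\ge2$, let $T=NmD$. On the $i$th *episode* $(i-1)mD\le t<imD$, define the delays by

$$
t-\tau_j(t)=(jm-2)D-T+\theta_{ij}+(t\bmod D),
$$

and extend them with period $T$. They lie in $[0,2T]$ and are constant between consecutive multiples of $D$.

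During $[0,T)$, agent $j$ reads only its *record*

$$
\psi_j(s)=y_j\big((jm-2)D-T+s\big),\qquad0\le s\le2D .
$$

In episode $i$, the input is the $D$-periodic function

$$
v_j(t)=\psi_j\big(\theta_{ij}+(t\bmod D)\big). \tag{A.1}
$$

Solving $\dot x=Ax-Bv$ over one period defines a linear operator

$$
U_m:(\psi,x(0))\mapsto(\psi^{\rm new},x(T)),\qquad\psi^{\rm new}_i(s)=y_i\big((im-2)D+s\big),
$$

on $C([0,2D];\mathbb C^N)\times\mathbb C^{2N}$.

Let $x^{i,\psi}$ be the unique $D$-periodic response to (A.1). Since $A$ is stable, the state stays bounded by a multiple of the norm of $(\psi,x(0))$, uniformly in $m$. On the last $2D$ time units of episode $i$, it differs from $x^{i,\psi}$ by $O(e^{-\alpha(m-2)D})$ times that norm, for some $\alpha>0$. Hence $U_m$ converges in operator norm to

$$
U_\infty(\psi,x(0))=\Big(\big((Cx^{i,\psi})_i\big|_{[0,2D]}\big)_{i=1}^N,\ x^{N,\psi}(0)\Big).
$$

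This operator does not depend on $x(0)$, and it is compact by the Arzelà–Ascoli theorem.

For $\psi(s)=ue^{\mathrm i\omega s}$, the input (A.1) equals $u_je^{\mathrm i\omega\theta_{ij}}e^{\mathrm i\omega t}$. Therefore

$$
(Cx^{i,\psi})_i(t)=(Wu)_i\,e^{\mathrm i\omega t}=\beta\psi_i(t).
$$

Thus $(\psi,\beta^{-1}x^{N,\psi}(0))$ is an eigenvector of $U_\infty$ with eigenvalue $\beta$. A nonzero eigenvalue of a compact operator persists under small perturbations in norm. For large $m$, the operator $U_m$ therefore has an eigenvalue $\zeta$ with $|\zeta|>1$.

A corresponding eigenvector generates a nonzero function $x$ on $[0,T]$, with $x(T)=\zeta x(0)$ and $\psi^{\rm new}=\zeta\psi$. Its extension by $x(t+T)=\zeta x(t)$ solves (2.1) on $\mathbb R$. The real or imaginary part of this solution grows exponentially. ∎

## References

[1] P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, 1971.

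[2] C. Bonnet and J. R. Partington, *$L_2$ and BIBO stability of systems with variable delays*, arXiv:2003.06196, 2020.

[3] S. Boyd and J. Doyle, *Comparison of peak and RMS gains for discrete-time systems*, Systems Control Lett., 9 (1987), pp. 1–6.

[4] C. Briat, *Stability and performance analysis of linear positive systems with delays using input-output methods*, arXiv:1703.00405, 2017.

[5] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[6] K. Glover, R. F. Curtain, and J. R. Partington, *Realisation and approximation of linear infinite-dimensional systems with error bounds*, SIAM J. Control Optim., 26 (1988), pp. 863–898.

[7] K. Gu, V. L. Kharitonov, and J. Chen, *Stability of Time-Delay Systems*, Birkhäuser, 2003.

[8] C.-Y. Kao and A. Rantzer, *Stability analysis of systems with uncertain time-varying delays*, Automatica, 43 (2007), pp. 959–970.

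[9] M. Khammash and J. B. Pearson, *Performance robustness of discrete-time systems with structured uncertainty*, IEEE Trans. Automat. Control, 36 (1991), pp. 398–412.

[10] U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.

[11] J. Louisell, *Delay differential systems with time-varying delay: new directions for stability theory*, Kybernetika, 37 (2001), pp. 239–251.

[12] R. E. A. C. Paley, *On orthogonal matrices*, J. Math. and Phys., 12 (1933), pp. 311–320.

[13] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018.

[14] Y. Wang, A. Amann, J. Cao, J. Kurths, and S. Yanchuk, *Delayed interactions in active agents: stability and formations*, arXiv:2509.00554, 2025.

[15] S. Yanchuk, M. Wolfrum, T. Pereira, and D. Turaev, *Absolute stability and absolute hyperbolicity in systems with discrete time-delays*, J. Differential Equations, 318 (2022), pp. 323–343.
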